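# Quantum query complexity of near-optimal k-medoids under the Manhattan distance

Claude

*Autonomous unpublished manuscript*

Li et al. [Phys. Rev. A **107**, 022421 (2023)] perform one iteration of the k-medoids heuristic on $N$ points in quantum time $\widetilde O(\sqrt N)$, using the Manhattan distance in dimension $M=\log N$ with precision about $1/\log N$. We ask when the same cost suffices to find medoids within a factor $1+\epsilon$ of the global optimum. For fixed $k\ge2$, dimension above a constant and $N^{-1/20}\le\epsilon\le\epsilon_0(k)$, the answer is governed by
$$H=M\log\Big(1+\frac1{M\epsilon^2}\Big).$$
If a query returns one point, then $\widetilde O(\sqrt N)$ quantum queries suffice if and only if $H=O(\log\log N)$. For polylogarithmic $1/\epsilon$, the query complexity is $\min\{2^{\Theta(H)}\sqrt N,\,N^{k/(k+1)}\}$ up to polylogarithmic factors. At the parameters of Li et al. it is $\widetilde\Theta(N^{k/(k+1)})$. The upper bound uses quantum search to build a shortlist of centres, or else a quantum walk. The lower bound embeds the $k$-sum problem into the Manhattan clustering cost.

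## I. INTRODUCTION

The k-medoids method summarizes a dataset by $k$ of its own members [1]. It is usually run as a heuristic that alternates cluster assignment and centre update. Aïmeur, Brassard and Gambs reduced the cost of one iteration to $O(N^{3/2})$ quantum queries [2]. Li et al. reached time $\widetilde O(\sqrt N)$ for the Manhattan distance by estimating average distances in superposition [3].

Neither bound concerns the quality of the final clustering, since the iteration can stop at a poor local optimum. One might hope that a better initialization, a few restarts or a different quantum algorithm would give a near-optimal clustering at a similar cost. We determine when this is possible.

*Result.* A *query* is the map $|i\rangle|y\rangle\to|i\rangle|y\oplus\mathbf x_i\rangle$, which returns a whole point $\mathbf x_i\in\mathbb R^M$. Let $Q_k(N,M,\epsilon)$ be the worst-case number of quantum queries needed to output, with probability at least $2/3$, $k$ data points whose Manhattan clustering cost is at most $1+\epsilon$ times that of the best $k$ data points. Let $H$ be as in the abstract. We use $\log$ for the binary logarithm, and a tilde hides powers of $\log N$.

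**Theorem 1.** For every fixed $k\ge2$ there are positive constants $c,C,M_0,\epsilon_0$ such that, whenever $M\ge M_0$ and $N^{-1/20}\le\epsilon\le\epsilon_0$,
$$c\min\{2^{cH}\sqrt N,\ \epsilon N^{\frac k{k+1}}\}\le Q_k(N,M,\epsilon)\le C\min\{2^{CH}\sqrt N,\ N^{\frac k{k+1}}\}\log^2N.\tag{1}$$
The lower bound also holds if all coordinates have magnitude at most $k+2$ and the goal is additive error $\epsilon$ in the average distance to the nearest centre.

In this range $\epsilon N^{k/(k+1)}\ge N^{0.6}$, so Eq. (1) gives the following.

**Corollary 1.** Under the assumptions of Theorem 1:

(i) $Q_k=\widetilde O(\sqrt N)$ if and only if $H=O(\log\log N)$.

(ii) $Q_k=N^{1/2+o(1)}$ if and only if $H=o(\log N)$.

(iii) If $1/\epsilon$ is polylogarithmic in $N$ and $H\ge c^{-1}\log N$, then $Q_k=\widetilde\Theta(N^{k/(k+1)})$.

For $M\ge\epsilon^{-2}$ we have $H=\Theta(\epsilon^{-2})$. Thus every constant precision is attainable with $\widetilde O(\sqrt N)$ queries in every dimension, and in high dimension the exponent of $N$ leaves $1/2$ at $\epsilon=\Theta(1/\sqrt{\log N})$.

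The parameters $M=\log N$ and $\epsilon=1/\log N$ of Ref. [3] fall under (iii). There, any method built from iterations of $\widetilde O(\sqrt N)$ queries needs $\widetilde\Omega(N^{(k-1)/(2k+2)})$ of them in the worst case to reach a near-optimal solution, counted over all restarts. This does not contradict Ref. [3], whose theorem concerns the cost of one iteration.

*Related work.* The closest quantum result that we know is due to Xue, Chen, Li and Jiang [4]. They construct coresets for Euclidean $k$-median with $\widetilde O(\sqrt{Nk}M^{3/2}/\epsilon)$ queries, and prove lower bounds proportional to $\sqrt N$. Their centres may lie anywhere, so no queries are needed once the coreset is known. Medoids must also be *found in the data*, and Theorem 1 shows that this can change the exponent of $N$. See Table I.

Classically, Har-Peled and Mazumdar give shortlists of size $O(k^2\epsilon^{-2M}\log^2N)$ for discrete Euclidean $k$-median [5], and Abbasi et al. give general parameterized approximation schemes [6]. Carmel and Krauthgamer use the embedding of $\ell_1$ into squared Hilbert space to obtain sample size $O(\epsilon^{-2})$ for one centre [7]. Our algorithm uses the same embedding, together with distance-proportional seeding [8, 9] and a sampling estimator in the style of Ref. [10].

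Quantum lower bounds have been transferred from element distinctness to the closest-pair problem [11]. Ours starts from known bounds for $k$-sum [12, 13], and its new ingredient is the reduction in Sec. IV.

**TABLE I.** Quantum bounds for fixed $k\ge2$. The last row assumes the hypotheses of Theorem 1 and polylogarithmic $1/\epsilon$.

| work | task | complexity |
|---|---|---|
| [2] | one iteration | $O(N^{3/2})$ distance queries |
| [3] | one approximate iteration, at the parameters above | $\widetilde O(\sqrt N)$ time |
| [4] | near-optimal unconstrained Euclidean centres | $\widetilde O(\sqrt NM^{3/2}/\epsilon)$ queries |
| here | near-optimal Manhattan medoids | $\widetilde\Theta(\min\{2^{\Theta(H)}\sqrt N,N^{k/(k+1)}\})$ queries |

Section II reviews the problem and the quantum tools. Section III proves the upper bound, Sec. IV proves the lower bound, and Sec. V concludes. Implied constants may depend on $k$.

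## II. REVIEW OF THE k-MEDOIDS PROBLEM AND THE QUANTUM TOOLS

### A. The k-medoids problem

Write $d(i,s)=\|\mathbf x_i-\mathbf x_s\|_1$, where repeated points are allowed. For $Z\subseteq[N]$, let
$$d(s,Z)=\min_{p\in Z}d(s,p),\qquad \mathrm{cost}(Z)=\sum_{s=1}^Nd(s,Z),\qquad \mathrm{OPT}=\min_{|Z|=k}\mathrm{cost}(Z).$$
The coordinate oracle $\mathbf O_X$ of Ref. [3] can be simulated with two queries, so our lower bound applies to it. Conversely, one query takes $O(M)$ calls to $\mathbf O_X$.

Define $\phi_i=(1_{(-\infty,x_{il}]}-1_{(-\infty,0]})_{l\in[M]}$ in the Hilbert space $L^2(\mathbb R)^M$. Then
$$\|\phi_i-\phi_s\|^2=d(i,s).\tag{2}$$
By polarization, the inner product of two such differences can be computed from four distances.

### B. Quantum tools

**Lemma 1** [14, 15]. Suppose $f(i)\ge0$ is computable from $i$, $\mathbf x_i$ and known data. With failure probability at most $N^{-10}$, $O(\sqrt N\log N)$ queries suffice to find a maximizer of $f$ or, if $f\not\equiv0$, to sample $i$ with probability proportional to $f(i)$. Estimating $\sum_if(i)$ to relative error $\eta$ takes $O(\eta^{-1}\sqrt N\log N)$ queries.

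For the last two tasks, one first finds the maximum. One then amplifies or estimates the probability $\sum_if(i)/(N\max f)$, which is at least $1/N$.

**Lemma 2** (Subset finding [16–18]). For fixed $k$ and any known property of $k$ indexed points, $O(N^{k/(k+1)})$ queries suffice, with bounded error, to find a $k$-subset with the property or to report that none exists.

## III. QUANTUM ALGORITHM

### A. Algorithm

Set $\eta=\epsilon/(2000k)$. The algorithm finds a rough solution, uses it to learn the cost function approximately, and then searches for good centres. We condition on the success of all calls to Lemma 1.

**Step 1. Initialization**

Start a set $A$ with a uniformly random point. Add $k-1$ more points, each drawn with probability proportional to its current distance from $A$. Repeat this trial $O(1)$ times, estimate each cost to relative error $1/3$, and keep the set $A$ with the smallest estimate. If a set of cost zero is ever reached, pad it to size $k$ and return it.

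**Lemma 3.** With probability at least $0.95$, the value $W=\mathrm{cost}(A)$ satisfies $\mathrm{OPT}\le W\le20\,\mathrm{OPT}$.

*Proof.* See Appendix A. ∎

**Step 2. Cost summary**

Let $a(s)$ be the member of $A$ nearest to $s$, with a fixed rule for ties. Put
$$d_s=d(s,A),\qquad v_s=\phi_s-\phi_{a(s)},\qquad n_a=|\{s:a(s)=a\}|.$$

(2.1) Obtain estimates $\hat W$ and $\hat n_a$ with relative error $\eta$.

(2.2) Draw $T=O(\eta^{-2}\log N)$ independent samples $s_1,\dots,s_T$ from the distribution $d_s/W$.

These data define a function of $k$-subsets and a seminorm:
$$F(Z)=\sum_{a\in A}\hat n_a\,d(a,Z)+\frac{\hat W}T\sum_{t=1}^T\frac{d(s_t,Z)-d(a(s_t),Z)}{d_{s_t}},\tag{3}$$
$$\|u\|_*^2=\sum_{\{a,a'\}\subseteq A,\ a\ne a'}\frac{\langle u,\phi_a-\phi_{a'}\rangle^2}{d(a,a')}+\frac1T\sum_{t=1}^T\frac{\langle u,v_{s_t}\rangle^2}{d_{s_t}}.\tag{4}$$
By Eq. (2), the quadratic form (4) has trace $\binom k2+1\le k^2$.

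**Lemma 4.** With probability at least $0.95$, both of the following hold.

(a) $|F(Z)-\mathrm{cost}(Z)|\le61\eta\,\mathrm{cost}(Z)$ for every $k$-subset $Z$.

(b) $\sum_s\langle u,v_s\rangle^2\le W(2\|u\|_*^2+\eta^2\|u\|^2)$ for every $u=\phi_{p'}-\phi_p$ with $p,p'\in[N]$.

*Proof.* See Appendix A. ∎

**Step 3. Centre selection**

Consider each $a\in A$ and each radius $\rho=4\hat W/2^i$ with integer $0\le i\le\log N$. Call two points $p,p'$ of the ball $\{p:d(p,a)\le\rho\}$ *close* if
$$|d(p,a)-d(p',a)|\le\eta\rho\quad\text{and}\quad\|\phi_p-\phi_{p'}\|_*\le\eta\sqrt\rho.\tag{5}$$

(3.1) For each ball, start with an empty list. Use Lemma 1 to search for a point of the ball that is not close to any listed point, and append it. Continue until no such point exists.

(3.2) Let $L$ be the union of $A$ and all these lists. Return a $k$-subset of $L$ that minimizes $F$.

**Step 3′. Centre selection for large $H$**

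In place of Step 3, minimize $F$ over all $k$-subsets of $[N]$ to additive error $\eta\hat W$. The minimum lies in $[0,2\hat W]$, so we bisect this interval. For a threshold $t$, the condition $F(Z)\le t$ is a known property of the points of $Z$, and Lemma 2 applies.

### B. Complexity analysis

We first show that $L$ contains a good solution, and then bound its size.

**Lemma 5.** If the conclusions of Lemmas 3 and 4 hold, some $k$-subset of $L$ has cost at most $(1+800k\eta)\,\mathrm{OPT}$.

*Proof.* Take a nonempty optimal cluster $P$ with $n$ points and centre $p$, and put $a=a(p)$. The triangle inequality gives
$$n\,d(p,a)\le\sum_{s\in P}\big(d(p,s)+d_s\big)\le2W,\qquad\sum_{s\in P}d(a(s),a)\le4W.\tag{6}$$
Choose $i$ with $2^i\le n<2^{i+1}$. The corresponding radius satisfies $2W\le n\rho\le12W$, so $p$ lies in the ball and is close to a listed point $p'$.

Put $u=\phi_{p'}-\phi_p$, so that $\|u\|^2\le2\rho$. By Eq. (2),
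$$d(s,p')-d(s,p)=d(p',a)-d(p,a)-2\langle u,v_s\rangle-2\langle u,\phi_{a(s)}-\phi_a\rangle.$$
Cauchy–Schwarz, Lemma 4(b) and Eqs. (4)–(6) give
$$\sum_{s\in P}|\langle u,v_s\rangle|\le\sqrt{4\eta^2n\rho W}\le7\eta W,$$
$$\sum_{s\in P}|\langle u,\phi_{a(s)}-\phi_a\rangle|\le\eta\sqrt\rho\sum_{s\in P}\sqrt{d(a(s),a)}\le7\eta W.$$
Replacing $p$ by $p'$ therefore raises the cost of $P$ by at most $\eta n\rho+28\eta W\le40\eta W$. Sum over the clusters, use $W\le20\,\mathrm{OPT}$, and pad with points of $A$ if necessary. ∎

**Lemma 6.** $|L|\le2^{O(H)}\log N$.

*Proof.* It suffices to cover each ball by $2^{O(H)}$ cells in which any two points are close.

Let $\zeta=\min\{1,M\eta^2\}$. If $\zeta<1$, the volume bound covers the ball by $(3/\zeta)^M$ Manhattan balls of radius $\zeta\rho$. If $\zeta=1$, keep the single ball. The embedding (2) sends each piece into a Hilbert ball of radius $r=\sqrt{\zeta\rho}$.

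Sudakov's inequality states that a set of Gaussian width $w$ can be covered by $\exp(O(w^2/t^2))$ Euclidean balls of radius $t$ [19]. Apply the square root of the quadratic form (4) to a Hilbert ball of radius $r$. The image is an ellipsoid of Gaussian width at most $kr$, by the trace bound. Each piece therefore splits into $\exp(O(\zeta/\eta^2))$ parts of $\|\cdot\|_*$-diameter at most $\eta\sqrt\rho$. Split each part into $\lceil1/\eta\rceil$ cells according to $d(p,a)$.

The logarithm of the number of cells is at most $\log\lceil1/\eta\rceil$ plus
$$O\Big(M\log\frac3{M\eta^2}\Big)\ \text{ if }M\eta^2<1,\qquad O(\eta^{-2})\ \text{ otherwise}.$$
Both expressions are $O(M\log(1+1/(M\eta^2)))=O(H)$. So is $\log\lceil1/\eta\rceil$, because Bernoulli's inequality gives $2^H\ge1+\epsilon^{-2}$. ∎

By Lemmas 4(a) and 5, Step 3 achieves the ratio
$$\frac{1+61\eta}{1-61\eta}(1+800k\eta)\le1+\epsilon.$$
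Step 3′ achieves $(1+82\eta)/(1-61\eta)\le1+\epsilon$, since $\hat W\le21\,\mathrm{OPT}$. It tests $O(\log(1/\eta))$ thresholds, and we repeat each test $O(\log N)$ times. With either step, the algorithm succeeds with probability at least $2/3$.

**TABLE II.** Query complexity of each step.

| step | queries |
|---|---|
| 1 | $O(\sqrt N\log N)$ |
| 2 | $O(\epsilon^{-2}\sqrt N\log^2N)$ |
| 3 | $2^{O(H)}\sqrt N\log^2N$ |
| 3′ | $O(N^{k/(k+1)}\log^2N)$ |

Since $\epsilon^{-2}\le\min\{2^H,N^{1/10}\}$, choosing the cheaper of Steps 3 and 3′ proves the upper bound in Eq. (1). Step 3′ is efficient in queries, and we make no claim about its running time.

## IV. LOWER BOUND

We build a dataset in which most points are fixed *clients* and the others are *candidates* that encode group elements. Every near-optimal solution will consist of $k$ candidates whose elements sum to zero, provided that a suitable such tuple exists.

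### A. Ingredients

We use two known results.

**Lemma 7** [12, 13]. Fix $k\ge2$, and let $\Gamma$ be a finite abelian group with $|\Gamma|\ge R^k$, where $R\ge k$. An input has $R$ bins of $w\ge2$ slots each. In every bin, one slot contains an element of $\Gamma$ and the others are blank. Deciding whether the elements of some $k$ distinct bins sum to zero requires $\Omega(R^{k/(k+1)}\sqrt w)$ quantum queries to the slots.

This is the $k$-sum bound of Ref. [12], combined with the composition theorem of Ref. [13] for the problem pSEARCH of finding the unique nonblank entry.

**Lemma 8** (Kashin-type embedding [20, 21]). There is an absolute constant $c_0\in(0,1]$ such that, for every sufficiently large $m_1$, there are $m_2=O(m_1)$ and vectors $\xi_1,\dots,\xi_{m_1}\in\{\pm1\}^{m_2}$ with $\|\sum_st_s\xi_s\|_1\ge c_0m_2\|t\|_2$ for all $t\in\mathbb R^{m_1}$.

Comparing support functions, the convex set $\{(\langle\xi_s,z\rangle/m_2)_s:z\in[-1,1]^{m_2}\}$ contains the Euclidean ball of radius $c_0$. Put $\lambda=c_0/\sqrt{m_1}$. Then for every $h\in[-1,1]^{m_1}$ there is $z(h)\in[-1,1]^{m_2}$ with
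$$\|\xi_s-z(h)\|_1/m_2=1-\langle\xi_s,z(h)\rangle/m_2=1-\lambda h_s\quad\text{for all }s.\tag{7}$$

The next two lemmas are the core of the reduction. The first turns the choice of a nearest centre into a smooth function of all $k$ centres. It is a bounded, discrete version of the Gumbel log-sum identity from discrete choice theory [22].

**Lemma 9.** For $0<g<1$ there is a multiset $\mathcal G\subset[-1,0]^k$ of size $O(g^{-k-1})$ such that, for $G$ uniform on $\mathcal G$,
$$\Big|\mathbb E\max_j(h_j+G_j)-\ln\Big(\frac1k\sum_je^{h_j}\Big)\Big|\le\frac g4\quad\text{for all }h\in[-\tfrac14,\tfrac14]^k,\tag{8}$$
$$\mathbb E\max_{j\ne j_0}G_j\le-\frac1{3k}+\frac g4\quad\text{for all }j_0\in[k].\tag{9}$$

The second extracts a sum of $k$ angles from that function. Let $\Sigma$ be the set of $\sigma\in\mathbb Z_{2k}^k$ with $\sum_j\sigma_j\equiv k(k+1)\pmod{2k}$, and put $\gamma=(k-1)!\,2^{1-k}k^{-k}\le1/(4k)$.

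**Lemma 10.** For $0<\delta\le1/2$, define
$$\Psi(\theta_1,\dots,\theta_k)=-\mathbb E_{\sigma\in\Sigma}\ln\Big(1+\frac\delta k\sum_j\cos\Big(\theta_j+\frac{\pi\sigma_j}k\Big)\Big).$$
There is a number $\Psi_0$, independent of the angles, such that
$$\Big|\Psi(\theta)-\Psi_0-\gamma\delta^k\Big(1-\cos\sum_j\theta_j\Big)\Big|\le\delta^{k+1}.\tag{10}$$

*Proofs.* See Appendix B. ∎

### B. The dataset

Let $B$ be a prime and let $m$ exceed a sufficiently large constant. Set
$$b=\lfloor m/6\rfloor,\qquad\delta=\frac\gamma{2B^2}\le\frac1{32k},\qquad g=\delta^{k+1}.$$
There is a linear map $E:\mathbb F_B^b\to\mathbb F_B^m$ such that $Eu$ has at least $m/4$ nonzero entries whenever $u\ne0$. Indeed, at most $2^{0.82m}(B-1)^{m/4}\le B^{0.82m}$ words have smaller weight, so a random map works by a union bound. Write $\theta_l(u)=2\pi(Eu)_l/B$.

Index the vectors of Lemma 8 by $(l,\sigma)\in[m]\times\Sigma$. Then $m_2=O(m)$ and $\lambda=\Theta(m^{-1/2})$. All points lie in $\mathbb R^{m_2}\times\mathbb R^k\times\mathbb R^m$, and $e_j,e_l$ denote standard basis vectors.

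For $l\in[m]$, $\sigma\in\Sigma$ and $G\in\mathcal G$, the *client* $(l,\sigma,G)$ is
$$\Big(\frac{\xi_{l,\sigma}}{m_2},\ \ y,\ \ (k+2)e_l\Big),\qquad y_j=\frac{1+\lambda G_j}2.$$
For $j\in[k]$ and $u\in\mathbb F_B^b$, the *candidate* of colour $j$ and value $u$ is
$$\Big(\frac{z(h^{j,u})}{m_2},\ \ e_j,\ \ 0\Big),\qquad h^{j,u}_{l,\sigma}=\ln\Big(1+\delta\cos\Big(\theta_l(u)+\frac{\pi\sigma_j}k\Big)\Big).$$
Note that $|h^{j,u}_{l,\sigma}|\le2\delta$. By Eq. (7), the distance between this client and this candidate is
$$\Big(k+3+\sum_iy_i\Big)-\lambda\big(h^{j,u}_{l,\sigma}+G_j\big).\tag{11}$$
This is at most $2(k+2)$, whereas two clients with different $l$ are at distance at least $2(k+2)$. All distances are at most $\Delta=3(k+2)$, and all coordinates have magnitude at most $k+2$.

For a set $Z$ of centres, let $f(Z)$ be the average distance from a client to $Z$. A *transversal* consists of one candidate of each colour. It is *zero-sum* if its values add up to zero.

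**Lemma 11.** Let $Z^*$ be a zero-sum transversal. If $Z$ consists of $k$ clients or candidates and is not a zero-sum transversal, then $f(Z)\ge f(Z^*)+\lambda g$.

*Proof.* Let $D$ be the average of the first term of Eq. (11).

Suppose first that $Z$ is a transversal with values $u_1,\dots,u_k$. By Eqs. (8), (10) and (11), it satisfies
$$\Big|\frac{f(Z)-D}\lambda-\Psi_0-\frac{\gamma\delta^k}m\sum_l\Big[1-\cos\theta_l\Big(\sum_ju_j\Big)\Big]\Big|\le\frac{5g}4,$$
and so does $Z^*$ with its own values. For $Z^*$ every square bracket vanishes. For $Z$, at least $m/4$ of them are at least $1-\cos(2\pi/B)\ge8/B^2$, which contributes at least $2\gamma\delta^k/B^2=4g$. Hence $f(Z)-f(Z^*)\ge3\lambda g/2$.

Now suppose that $Z$ is not a transversal. Form $Z'$ by deleting its clients, and insert an arbitrary candidate if nothing remains. Only clients that share their index $l$ with a deleted centre can become worse off, so $f(Z')\le f(Z)+k\Delta/m$. The set $Z'$ misses a colour. Equations (8), (9) and (11) give
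$$f(Z')\ge D+\lambda\Big(\frac1{3k}-2\delta-\frac g4\Big),\qquad f(Z^*)\le D+\lambda\Big(2\delta+\frac g4\Big).$$
Since $g\le\delta\le1/(32k)$, it follows that
$$f(Z)-f(Z^*)\ge\lambda g+\frac\lambda{8k}-\frac{k\Delta}m.$$
This is at least $\lambda g$ for large $m$, because $\lambda=\Theta(m^{-1/2})$. ∎

### C. Complexity analysis

*Parameters.* For a large constant $C_1$, take
$$m=\big\lfloor\min\{M,\epsilon^{-2}\}/C_1\big\rfloor,\qquad X=\frac1{m\epsilon^2}\ge C_1,$$
and let $B$ be the largest prime not exceeding $X^{1/(4(k+1)^2)}$. We choose $C_1$ first, and then $M_0$ and $\epsilon_0$ so that $m$ and $N$ are sufficiently large. These choices have four consequences.

1. The dimension $m_2+k+m$ is at most $M$. We pad the points with zeros.

2. We have $g=\Omega(X^{-1/(2k+2)})$ and $\lambda=\Theta(\epsilon\sqrt X)$. Hence $\lambda g=\Omega(\epsilon X^{1/3})$, which exceeds $10\epsilon\Delta$ for large $C_1$.

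3. The number of clients is $O(mg^{-k-1})=O(m\sqrt X)=O(\epsilon^{-2})$, which is at most $\epsilon N$.

4. We have $m\log B=\Omega(H)$. To see this, note that $\log B=\Theta(\log X)$ by Bertrand's postulate. If $M\le\epsilon^{-2}$, then $m=\Theta(M)$ and $X\ge1+1/(M\epsilon^2)$. Otherwise both $m$ and $H$ are $\Theta(\epsilon^{-2})$.

*Reduction.* Take an instance of Lemma 7 with
$$\Gamma=\mathbb F_B^b,\qquad R=\big\lfloor\min\{B^{b/k},\epsilon N/2\}\big\rfloor,\qquad w=\lfloor\epsilon N/R\rfloor.$$
Give each bin an independent uniformly random colour. Each slot becomes a data point. A slot containing $u$ becomes the candidate with value $u$ and the colour of its bin, and a blank slot becomes a copy of one fixed client.

Fill the other positions with as many complete copies of the client multiset as fit. Fill the remainder with copies of the fixed client. A query to this dataset takes $O(1)$ slot queries.

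At most $2\epsilon N$ positions lie outside the complete copies, so
$$|\mathrm{cost}(Z)/N-f(Z)|\le2\epsilon\Delta\quad\text{for all }Z.$$
A solution with relative or additive error $\epsilon$ has average cost within $\epsilon\Delta$ of the optimum. Suppose that the dataset contains a zero-sum transversal. By Lemma 11 and $\lambda g>10\epsilon\Delta$, every such solution is then a zero-sum transversal. The slack also allows us to round all coordinates to within $\epsilon/(2M)$.

If the $k$-sum instance has a solution, its bins receive distinct colours with probability $k!/k^k$. In that case the clustering algorithm finds a solution with probability at least $2/3$, and $k$ more queries verify it. Constantly many repetitions therefore decide the instance. By Lemma 7,
$$Q_k=\Omega\Big(\sqrt{\epsilon N}\,R^{\frac{k-1}{2k+2}}\Big).\tag{12}$$

If $R=\lfloor\epsilon N/2\rfloor$, this is $\Omega(\epsilon N^{k/(k+1)})$. Otherwise $\log R=\Omega(m\log B)$, while $\log(1/\epsilon)=\frac12\log(mX)=O(\log m+\log B)$. For large $m$ the factor $\sqrt\epsilon$ is absorbed, and Eq. (12) gives
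$$Q_k\ge2^{\Omega(m\log B)}\sqrt N\ge2^{\Omega(H)}\sqrt N.$$
This completes the proof of Theorem 1. ∎

## V. CONCLUSION

For fixed $k\ge2$ and the parameter range of Theorem 1, we have determined when near-optimal Manhattan medoids can be found with $\widetilde O(\sqrt N)$ quantum queries. Learning the cost function takes only $\widetilde O(\sqrt N/\epsilon^2)$ queries. The expensive part is finding $k$ data points that work well together. A shortlist of $2^{O(H)}\log N$ points always contains such a tuple, but the data can hide a $k$-sum instance on $\min\{2^{\Omega(H)},\Omega(\epsilon N)\}$ elements.

Our constants in the exponent depend on $k$, and the behaviour for growing $k$ remains open. We also leave open the optimal running time, as opposed to the number of queries, when $H$ is large.

## Appendix A: Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* We follow the argument of Ref. [9]. Consider an optimal cluster with $n$ points, centre $p$ and average distance $r$ to $p$. At least half of its points lie within $2r$ of $p$. Call the cluster *settled* if $d(p,A)\le4r$. Its cost under $A$ is then at most $5nr$.

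The first point of a trial settles a cluster with probability at least $1/2$. Later, if $\mathrm{cost}(A)>10\,\mathrm{OPT}$, the next point falls in an unsettled cluster with probability at least $1/2$.

In such a cluster put $t=d(p,A)>4r$. Its total sampling weight is at most $n(t+r)\le5nt/4$, and its points within $2r$ of $p$ have total weight at least $nt/4$. Hence the draw settles a new cluster with probability at least $1/10$.

A trial therefore ends with cost at most $10\,\mathrm{OPT}$ with probability at least $10^{-k}$. Among $3\cdot10^k$ trials, one does so with probability at least $0.95$. Selecting by the estimates loses a factor of at most 2. ∎

*Proof of Lemma 4.* (a) For $d_s>0$, the number $Y_s=[d(s,Z)-d(a(s),Z)]/d_s$ lies in $[-1,1]$. With $s$ drawn from $d_s/W$,
$$\mathrm{cost}(Z)=\sum_an_ad(a,Z)+W\,\mathbb EY_s.$$
By Hoeffding's inequality and a union bound, the sample mean is within $\eta$ of $\mathbb EY_s$ for all $Z$, except with probability $2N^ke^{-T\eta^2/2}$. Also $\sum_an_ad(a,Z)\le\mathrm{cost}(Z)+W$. The total error in Eq. (3) is thus at most
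$$\eta\,\mathrm{cost}(Z)+3\eta W\le61\eta\,\mathrm{cost}(Z).$$

(b) For $u\ne0$, the variable $\langle u,v_s\rangle^2/(d_s\|u\|^2)$ lies in $[0,1]$ and has mean $\mu=\sum_s\langle u,v_s\rangle^2/(W\|u\|^2)$. If $\mu\le\eta^2$, the claim is immediate. Otherwise, by the Chernoff bound, its sample mean is at least $\mu/2$ except with probability $e^{-T\eta^2/8}$, which gives the claim. A union bound over the $N^2$ pairs and a large enough constant in $T$ finish the proof. ∎

## Appendix B: Proofs of Lemmas 9 and 10

*Proof of Lemma 9.* Let $U_1,\dots,U_k$ be independent with $\Pr[U_j\le t]=\exp(-e^{-t})$. Multiplying distribution functions shows that $\max_j(h_j+U_j)$ has the law of $U_1+\ln\sum_je^{h_j}$. The index $j$ attains the maximum with probability $e^{h_j}/\sum_ie^{h_i}$ [22].

Define $G_j=\max\{U_j-\max_iU_i,\,-1\}$. For $h\in[-\frac14,\frac14]^k$, an index truncated at $-1$ cannot attain the maximum, either before or after truncation. Hence
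$$\max_j(h_j+G_j)=\max_j(h_j+U_j)-\max_jU_j,$$
whose expectation is exactly $\ln(\frac1k\sum_je^{h_j})$.

Moreover, $U_{j_0}$ exceeds all other $U_j$ by at least 1 with probability $1/(1+e(k-1))\ge1/(3k)$. Thus $\mathbb E\max_{j\ne j_0}G_j\le-1/(3k)$.

Both maxima are 1-Lipschitz functions of $G$ in the maximum norm. Round $G$ to a grid in $[-1,0]^k$ of mesh at most $g/8$ with $O(g^{-k})$ points. Then round the probabilities to multiples of $1/K$, with $K=O(g^{-k-1})$ large enough that the change in total variation is at most $g/8$. The result is uniform on a multiset of size $K$, and each expectation has changed by at most $g/4$. ∎

*Proof of Lemma 10.* Put $Y=\sum_j\cos(\theta_j+\pi\sigma_j/k)$. Then
$$\Psi=\sum_{r\ge1}\frac1r\Big(-\frac\delta k\Big)^r\,\mathbb E_\sigma Y^r.$$
Since $|Y|\le k$, the terms with $r>k$ contribute at most $\delta^{k+1}$ in absolute value.

For $r\le k$, expand $Y^r$ into exponentials $\exp(\mathrm i\sum_jn_j(\theta_j+\pi\sigma_j/k))$ with integers $n_j$ satisfying $\sum_j|n_j|\le r$. The average over $\Sigma$ vanishes unless all $n_j$ are congruent modulo $2k$. As $|n_i-n_j|\le k$, they must then be equal.

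The common value 0 gives terms independent of $\theta$. The only other possibility is the common value $\pm1$ with $r=k$. These two terms contribute
$$k!\,2^{1-k}\cos\Big(\sum_j\theta_j+\pi(k+1)\Big)$$
to $\mathbb E_\sigma Y^k$. Multiplying by $(-\delta/k)^k/k$ gives $-\gamma\delta^k\cos\sum_j\theta_j$. Absorbing the constants into $\Psi_0$ proves Eq. (10). ∎

---

[1] L. Kaufman and P. J. Rousseeuw, in *Statistical Data Analysis Based on the L1-Norm and Related Methods* (1987).

[2] E. Aïmeur, G. Brassard, and S. Gambs, Machine Learning **90**, 261 (2013).

[3] Y.-M. Li, H.-L. Liu, S.-J. Pan, S.-J. Qin, F. Gao, D.-X. Sun, and Q.-Y. Wen, Phys. Rev. A **107**, 022421 (2023).

[4] Y. Xue, X. Chen, T. Li, and S. H.-C. Jiang, in *Proc. ICML* (2023), arXiv:2306.02826.

[5] S. Har-Peled and S. Mazumdar, in *Proc. STOC* (2004), arXiv:1810.12826.

[6] F. Abbasi et al., in *Proc. FOCS* (2023), arXiv:2304.03146.

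[7] A. Carmel and R. Krauthgamer, arXiv:2610.31491 (2026).

[8] D. Arthur and S. Vassilvitskii, in *Proc. SODA* (2007), pp. 1027–1035.

[9] A. Aggarwal, A. Deshpande, and R. Kannan, in *Proc. APPROX/RANDOM* (2009), pp. 15–28.

[10] D. Feldman and M. Langberg, in *Proc. STOC* (2011), arXiv:1106.1379.

[11] S. Aaronson, N.-H. Chia, H.-H. Lin, C. Wang, and R. Zhang, in *Proc. CCC* (2020).

[12] A. Belovs and R. Špalek, *Adversary lower bound for the k-sum problem*, in *Proc. ITCS* (2013).

[13] G. Brassard, P. Høyer, K. Kalach, M. Kaplan, S. Laplante, and L. Salvail, *Key establishment à la Merkle in a quantum world*, J. Cryptol. **32**, 601 (2019).

[14] C. Dürr and P. Høyer, arXiv:quant-ph/9607014 (1996).

[15] G. Brassard, P. Høyer, M. Mosca, and A. Tapp, Contemp. Math. **305**, 53 (2002).

[16] A. Ambainis, SIAM J. Comput. **37**, 210 (2007).

[17] A. M. Childs and J. M. Eisenberg, Quantum Inf. Comput. **5**, 593 (2005).

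[18] F. Magniez, A. Nayak, J. Roland, and M. Santha, SIAM J. Comput. **40**, 142 (2011).

[19] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018), Ch. 7.

[20] B. S. Kashin, Izv. Akad. Nauk SSSR Ser. Mat. **41**, 334 (1977).

[21] A. E. Litvak, A. Pajor, M. Rudelson, N. Tomczak-Jaegermann, and R. Vershynin, J. Reine Angew. Math. **589**, 1 (2005).

[22] K. E. Train, *Discrete Choice Methods with Simulation*, 2nd ed. (Cambridge University Press, 2009), Ch. 3.
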